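\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand\Var{\mathbf{Var}}
\newcommand\Gap{\mathbf{Gap}}
\newcommand\EE{\mathbb{E}}
\newcommand\cB{\mathcal{B}}
\newcommand\cD{\mathcal{D}}
\newcommand\cE{\mathcal{E}}
\newcommand\cH{\mathcal{H}}
\newcommand\cQ{\mathcal{Q}}
\newcommand\cS{\mathcal{S}}
\newcommand\cT{\mathcal{T}}
\newcommand\cV{\mathcal{V}}
\newcommand\opi{\overline{\pi}}

\title{Near-Optimal Bounds for the Spectral Gap of Parallel Tempering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider parallel tempering with $L+1$ levels on a distribution with $m$ modes and bottleneck ratio $B$. The known general lower bounds on its spectral gap contain a factor $B^{m+3}$ or $B^{O(\log L)}$, and lose further powers of $m$ and $L$. We prove a lower bound of order $B^{\log_2 n+O(1)}L^{-3}$, where $n=\min\{m,L,B^{-1/2}\}$, with no other dependence on $m$. More precisely, we show that when the overlap and local mixing are good, the worst-case relaxation time is
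\[
L^2\Big(L+(B\sqrt n)^{-\log_2 n}\Big)
\]
up to a factor $B^{\pm O(\log\log n)}$. Thus the optimal exponent of $B$ for $m$ modes is $(1+o(1))\log_2 m$. When the number of modes is unrestricted, the optimal coefficient of $L^3$ is $2^{(3/8+o(1))\log_2^2(1/B)}$. The matching examples are tempered densities on the real line whose hottest chain mixes rapidly.
\end{abstract}

\section{Introduction}
Markov chains with local moves are slow on multimodal distributions because they rarely cross from one mode to another. Parallel tempering runs $L+1$ chains at different temperatures and exchanges samples between adjacent ones, so that crossings made at the highest temperature can reach the target. Woodard, Schmidler and Huber \cite{WSH} bounded its spectral gap in terms of a partition of the space into $m$ modes. A central parameter is the bottleneck ratio $B$, which limits how much weight a mode can gain as the temperature drops. Their bound is proportional to $B^{m+3}m^{-3}L^{-4}$. Lee and Shen \cite{LS} used recursively defined paths to obtain $B^{O(\log L)}m^{-3}L^{-3-2\log_23}$. They also gave an example with gap $B^{\Omega(\log L)}$ in a restricted model where no level, not even the hottest, moves between modes. More recently, Son \cite{Son} applied the bound of \cite{WSH} to multi-well potentials, and Rudzis \cite{Rudzis} proved bounds under a different kind of hypothesis, on the partition function. As far as we know, \cite{WSH,LS} remain the best general bounds in terms of $m$, $L$ and $B$.

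This paper determines the joint dependence on these three parameters, up to lower-order terms in the exponent. Theorem~\ref{main} reduces the exponent of $B$ to $\log_2\min\{m,L,B^{-1/2}\}+O(1)$, removes the factor $m^{-3}$, and replaces the power of $L$ by $L^{-3}$. In particular, the exponent is logarithmic in the number of modes and stays bounded as levels are added. Theorem~\ref{upper} gives nearly matching examples for every $m$, $L$ and $B$, with no restriction on the algorithm.

Besides the recursive swap of \cite{LS}, the proofs use ideas developed for the East model and other kinetically constrained models \cite{CDG,CMRT,CFM,MT}. We identify them where they appear. The answer differs from that for the East model, whose relaxation time at density $B$ is $2^{(1/2+o(1))\log_2^2(1/B)}$ \cite{CMRT}. For parallel tempering the constant is $3/8$.

\section{Preliminaries}
Logarithms are to base $2$, $[m]=\{1,\dots,m\}$, and all constants in $O(\cdot)$ are absolute. For a kernel $P$ reversible with respect to $\mu$, let
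\[
\cE_P(f)=\langle f,(I-P)f\rangle_\mu=\frac12\iint (f(x)-f(y))^2\mu(dx)P(x,dy),\qquad
\Gap(P)=\inf_{f}\frac{\cE_P(f)}{\Var_\mu(f)},
\]
where $f$ ranges over nonconstant functions in $L_2(\mu)$. The relaxation time is $1/\Gap(P)$.

\paragraph{Parallel tempering.}
Let $L\ge1$, and let $\pi_0,\dots,\pi_L$ be probability densities with respect to a reference measure $dx$ on $\mathcal X$. Usually $\pi_i\propto\pi^{\beta_i}$ with $\beta_0<\dots<\beta_L=1$, but our lower bound does not need this. Let $T_i$ be a $\pi_i$-reversible kernel. The chain lives on $\mathcal X^{L+1}$ and has stationary density $\pi_{pt}(\theta)=\prod_i\pi_i(\theta_i)$. We write $(i,j)\theta$ for $\theta$ with coordinates $i,j$ exchanged, and $\theta_{[i,y]}$ for $\theta$ with coordinate $i$ replaced by $y$.

\paragraph{Transition kernels.}
The kernels $T$ and $Q$ both hold with probability $\frac12$. Otherwise, $T$ applies $T_i$ at a uniformly chosen level $i$, and $Q$ proposes $(\ell-1,\ell)\theta$ for a uniformly chosen $\ell\in[L]$ and accepts by the Metropolis rule. As in \cite{WSH}, $P_{pt}=QTQ$. Let $\cT_i(f)$ be the Dirichlet form of $T_i$ acting on coordinate $i$ of $\mathcal X^{L+1}$, and let
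\[
\cQ_\ell(f)=\int\min\{\pi_{pt}(\theta),\pi_{pt}((\ell-1,\ell)\theta)\}\big(f((\ell-1,\ell)\theta)-f(\theta)\big)^2d\theta .
\]
Then
\begin{equation}\label{eq:forms}
\cE_T=\frac1{2(L+1)}\sum_{i=0}^L\cT_i,\qquad \cE_Q=\frac1{4L}\sum_{\ell=1}^L\cQ_\ell .
\end{equation}

\paragraph{Restriction and projection.}
Fix a partition $A_1,\dots,A_m$ of $\mathcal X$ into \emph{modes}, with $p_i(k):=\pi_i(A_k)>0$ for all $i,k$. The restriction $T_i|_{A_k}$ runs $T_i$ and rejects moves that leave $A_k$. The projection of $T_0$ is $\overline T_0(k,k')=p_0(k)^{-1}\int_{A_k}T_0(x,A_{k'})\pi_0(x)dx$. Throughout, $g,g_0\in(0,1]$ satisfy
\[
g\le\min_{i,k}\Gap(T_i|_{A_k}),\qquad g_0\le\Gap(\overline T_0).
\]
Let $\lambda\in[m]^{L+1}$ list the modes containing $\theta_0,\dots,\theta_L$. Its stationary law is $\opi(\lambda)=\prod_ip_i(\lambda_i)$. For a function $F$ of $\lambda$, put
\begin{gather*}
\cS_\ell(F)=\sum_\lambda\min\{\opi(\lambda),\opi((\ell-1,\ell)\lambda)\}\big(F((\ell-1,\ell)\lambda)-F(\lambda)\big)^2,\qquad \cS(F)=\sum_{\ell=1}^L\cS_\ell(F),\\
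\cV(F)=\frac12\sum_{\lambda,y}\opi(\lambda)p_0(y)\big(F(\lambda_{[0,y]})-F(\lambda)\big)^2 .
\end{gather*}

\paragraph{Overlap and bottleneck ratio.}
The \emph{overlap} $\phi$ and the \emph{bottleneck ratio} $B_*$, denoted $\delta(\mathcal A)$ and $\gamma(\mathcal A)$ in \cite{WSH}, are
\[
\phi=\min_{|i-j|=1,\;k\in[m]}\frac{1}{p_i(k)}\int_{A_k}\min\{\pi_i(x),\pi_j(x)\}dx,\qquad
B_*=\min_{k\in[m]}\prod_{i=1}^L\min\Big\{1,\frac{p_{i-1}(k)}{p_i(k)}\Big\}.
\]
We let $B$ be any number with $0<B\le\min\{B_*,\frac12\}$, and define
\begin{equation}\label{eq:params}
K=\frac1B,\qquad n=\max\big\{4,\min\{m,L,\sqrt K\}\big\},\qquad \nu=\log n,\qquad \Psi=(B\sqrt n)^{-\nu}=K^\nu2^{-\nu^2/2}.
\end{equation}
Since $4\le n\le2K\le K^2$, absolute constants and fixed powers of $n$ can be absorbed into $K^{O(1)}$.

\paragraph{Tools for bounding spectral gaps.}
The first tool lets us treat $Q$ and $T$ separately.

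\begin{lemma}\label{lem:QTQ}
$\frac13(\cE_Q+\cE_T)\le\cE_{P_{pt}}\le4(\cE_Q+\cE_T)$.
\end{lemma}
\begin{proof}
We have $\cE_{P_{pt}}(f)=\langle f,(I-Q^2)f\rangle+\cE_T(Qf)$, and the spectra of $Q$ and $T$ lie in $[0,1]$. So the first term is between $\cE_Q(f)$ and $2\cE_Q(f)$, and $\cE_T(f-Qf)\le\|f-Qf\|^2\le\cE_Q(f)$. Hence each of $\cE_T(f)$ and $\cE_T(Qf)$ is at most twice the other plus $2\cE_Q(f)$. Both inequalities follow.
\end{proof}

For a product measure, write $\EE_j$ and $\Var_j$ for the mean and variance over coordinate $j$ alone. The Efron--Stein inequality states that $\Var(F)\le\sum_j\EE\,\Var_jF$. The second tool lets us assume, in the $j$th term, that the earlier coordinates are typical. It is a variant of the constrained Poincar\'e inequality of Martinelli and Toninelli \cite{MT}.

\begin{lemma}\label{lem:constrained}
Let $\omega_0,\dots,\omega_L$ be independent, each taking finitely many values, with joint law $\mu$. Let $\mu(G)>0$, and let $G_j$ be the event that $\mu(G\mid\omega_{<j})>0$. Then every function $F$ satisfies
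\[
\Var_\mu(F)\le\frac4{\mu(G)}\sum_{j=0}^L e_j,\qquad\text{where } e_j=\EE[\mathbf 1_{G_j}\Var_jF].
\]
\end{lemma}
\begin{proof}
For $0\le j\le L+1$ let $M_j=\mu(G\mid\omega_{<j})/\mu(G)$. This is a martingale with $\|M_{L+1}\|^2=1/\mu(G)$, where norms are in $L_2(\mu)$. Therefore $\|M_j\|^2\le1/\mu(G)$ and $\sum_j\|M_{j+1}-M_j\|^2\le1/\mu(G)$.

Set $F_j=\EE[M_jF\mid\omega_{\ge j}]$, so that $F_0=F$ and $F_{L+1}$ is constant. Since $\EE_jM_{j+1}=M_j$, we have $F_j-F_{j+1}=a_j-b_j$, where
\[
a_j=\EE[M_j(F-\EE_jF)\mid\omega_{\ge j}],\qquad b_j=\EE[(M_{j+1}-M_j)(F-\EE_jF)\mid\omega_{>j}].
\]
Both $M_j$ and $M_{j+1}$ vanish outside $G_j$. By conditional Cauchy--Schwarz and independence,
\[
\|a_j\|^2\le\|M_j\|^2e_j,\qquad \|b_j\|^2\le\|M_{j+1}-M_j\|^2e_j .
\]
The $a_j$ are orthogonal, because $a_j$ depends only on $\omega_{\ge j}$ and $\EE_ja_j=0$. Thus $\|\sum_ja_j\|^2\le\sum_je_j/\mu(G)$. The triangle inequality and Cauchy--Schwarz give the same bound for $\|\sum_jb_j\|^2$. Finally, $\Var_\mu(F)\le\|F-F_{L+1}\|^2=\|\sum_ja_j-\sum_jb_j\|^2$.
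\end{proof}

\section{Lower Bound on the Spectral Gap}
Our main result is the following.

\begin{theorem}\label{main}
For every partition into at most $m$ modes, with the notation of \eqref{eq:params},
\begin{equation}\label{eq:main}
\frac1{\Gap(P_{pt})}\le\frac{B^{-O(1)}L^2}{g}\left(\frac1{g_0}+\frac{L+\nu^\nu\Psi}{\phi^2}\right).
\end{equation}
In particular,
\begin{equation}\label{eq:simple}
\Gap(P_{pt})\ge\frac{\phi^2\,B^{\log\min\{m,\,L,\,B^{-1/2}\}+O(1)}}{L^3}\;g_0\,g .
\end{equation}
\end{theorem}

For comparison, \cite[Theorem 3.1]{WSH} and \cite[Theorem 2]{LS} give the lower bounds
\[
\frac{\phi^2B_*^{m+3}}{2^{12}m^3(L+1)^4}\,g_0g\qquad\text{and}\qquad\frac{\phi^2B_*^{O(\log L)}}{O(m^3(L+1)^{3+2\log3})}\,g_0g .
\]
When $B$ is a constant, \eqref{eq:simple} is $\Omega(\phi^2g_0gL^{-3})$ however many modes there are. We have not optimized the additive constant in our exponent, so for a handful of modes $m+3$ can still be the smaller exponent.

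The proof marks, at random, some samples that can be moved to any lower level at no cost. A new sample then travels up from level $0$ by hopping from mark to mark. Most unmarked samples can be shifted by one level to let it pass, and we call the others obstacles. We implement each hop by the three-swap recursion of \cite{LS}, with two changes. We bisect the set of obstacles between two marks, which has size $O(n)$, and not the set of levels. We also average over the bisection point, as is done for the East model in \cite{CMRT,CFM}. This averaging gains the factor $2^{-\nu^2/2}$ in $\Psi$.

\paragraph{Marks and obstacles.}
Let $\rho_i(k)=\min_{j\le i}p_j(k)$. Then $\rho_0=p_0$, and the definition of $B_*$ gives
\begin{equation}\label{eq:rho}
\rho_j\le\rho_i\le p_i\le K\rho_i\qquad(i\le j).
\end{equation}
We will write $p_i=\rho_i+s_i+o_i$ with $s_i,o_i\ge0$. Independently at each level $i$, draw a mode $\lambda_i$ and a label $\eta_i$, giving the pairs $(k,\text{marked})$, $(k,\text{plain})$ and $(k,\text{obstacle})$ probabilities $\rho_i(k)$, $s_i(k)$ and $o_i(k)$. Call the resulting product measure $\mu(\lambda,\eta)$. Its $\lambda$-marginal is $\opi$, and level $0$ is always marked.

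\begin{lemma}\label{lem:split}
The functions $s_i,o_i$ can be chosen so that the following hold.
\begin{enumerate}
\item[(a)] There are numbers $u_1,\dots,u_L\ge0$, whose product over any interval is at most $K$, such that $s_\ell\le(1-B)u_\ell\min\{p_{\ell-1},p_\ell\}$.
\item[(b)] Let $G$ be the event that there are at most $16K$ obstacles in all, and that every interval of unmarked levels contains fewer than $24n$ obstacles. Then $\mu(G)\ge\frac12$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Case 1: $m\le\min\{L,\sqrt K\}$.} Let $r_\ell=\max_k\max\{1,p_\ell(k)/p_{\ell-1}(k)\}$. Bounding the maximum over $k$ by a product gives $\prod_\ell r_\ell\le K^m$. This is the only place where the number of modes is used. Scan $\ell=1,\dots,L$, keeping a running product of the $r_\ell$. Whenever it exceeds $K$, put the current level into a set $J$ and reset the product to $1$. Then $|J|<m$.

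For $\ell\in J$ take $s_\ell=0$ and $u_\ell=0$. For $\ell\notin J$ take $o_\ell=0$ and $u_\ell=r_\ell$. Then (a) holds because $p_\ell-\rho_\ell\le(1-B)p_\ell\le(1-B)r_\ell\min\{p_{\ell-1},p_\ell\}$. There are always fewer than $m\le\min\{n,K\}$ obstacles, so (b) holds too.

\emph{Case 2: $m>\min\{L,\sqrt K\}$.} Take $o_\ell=(p_\ell-p_{\ell-1})_+$ and $s_\ell=\min\{p_{\ell-1},p_\ell\}-\rho_\ell$. By \eqref{eq:rho}, (a) holds with $u_\ell=1$. If $L\le\sqrt K$, there are at most $L\le\min\{n,K\}$ obstacles and (b) holds. So assume $L>\sqrt K$, in which case $n\ge\sqrt K$.

Let $\bar o_\ell=\sum_ko_\ell(k)$ and $\bar\rho_\ell=\sum_k\rho_\ell(k)$ be the probabilities that level $\ell$ is an obstacle and that it is marked. We claim that
\begin{equation}\label{eq:budget}
\sum_{h\ge\ell}\bar o_h\le K\bar\rho_\ell\qquad(\ell\in[L]).
\end{equation}
Fix $k$ and choose $j\le\ell$ with $p_j(k)=\rho_\ell(k)$. For $h\ge j$ put $U_h=p_j(k)\prod_{j<i\le h}\max\{1,p_i(k)/p_{i-1}(k)\}$. Then $p_h(k)\le U_h$, so $o_h(k)\le U_h-U_{h-1}$ for $h>j$. If $j=\ell$ then $o_\ell(k)=0$. In all cases $\sum_{h\ge\ell}o_h(k)\le U_L\le K\rho_\ell(k)$, and summing over $k$ proves \eqref{eq:budget}.

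Put $R=3\sqrt K>4$. Working down from level $L$, cut $[L]$ greedily into intervals $I_1,\dots,I_c$ so that the sum of $\bar o_\ell$ is less than $R+1$ on each interval and at least $R$ on all but the last. By \eqref{eq:budget}, $c\le K/R+1\le R$.

For $2\le b<c$, the interval $I_b$ has at least $R$ levels, and by \eqref{eq:budget} each is marked with probability at least $(b-1)R/K$. So $I_b$ has no mark with probability at most $e^{-9(b-1)}$. For every $b$, the number $X_b$ of obstacles in $I_b$ satisfies $\EE e^{X_b}\le e^{(e-1)(R+1)}\le e^{3R}$, so $\mu(X_b\ge4R)\le e^{-R}$. These failure probabilities add up to at most $\sum_{b\ge1}e^{-9b}+Re^{-R}<\frac12$.

If no failure occurs, an unmarked interval meets at most two of the $I_b$, and so contains fewer than $8R\le24n$ obstacles. The total number of obstacles is at most $4Rc\le4K+4R\le16K$.
\end{proof}

\paragraph{Swaps between consecutive marks.}
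Fix the choice given by Lemma~\ref{lem:split} and a function $F$ of $\lambda$. A \emph{link} of a labelling $\eta$ is a pair $i<j$ of marked levels with no mark between them. Its \emph{size} is the number of obstacles between them. For a link, let $\mu^{ij}(\lambda,\eta)$ be the product $\mu(\lambda,\eta)$ with the factor $\rho_i(\lambda_i)$ replaced by $\rho_j(\lambda_i)$. Define
\[
\cD(\eta;i,j)=\sum_\lambda\mu^{ij}(\lambda,\eta)\big(F((i,j)\lambda)-F(\lambda)\big)^2,\qquad
\cD_N=\sum_\eta\ \sum_{\substack{(i,j)\text{ a link of }\eta\\ \text{of size less than }N}}\cD(\eta;i,j).
\]
We first bound the contribution of links without obstacles.

\begin{lemma}\label{lem:base}
$\cD_1\le8K^4\cS(F)$.
\end{lemma}
\begin{proof}
Fix $i<j$ and put $d=j-i$. After summing over the labels outside $[i,j]$, the pair $(i,j)$ contributes $\sum_\lambda w(\lambda)(F((i,j)\lambda)-F(\lambda))^2$ to $\cD_1$, where
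\[
w(\lambda)=\rho_j(\lambda_i)\rho_j(\lambda_j)\prod_{i<\ell<j}s_\ell(\lambda_\ell)\prod_{\ell\notin[i,j]}p_\ell(\lambda_\ell).
\]
Move $\lambda_i$ up to level $j$, and then $\lambda_j$ down to level $i$, using $2d-1$ adjacent swaps. Throughout, these two samples are at levels at most $j$, and each $\lambda_\ell$ with $i<\ell<j$ is at level $\ell$ or $\ell-1$. By \eqref{eq:rho} and Lemma~\ref{lem:split}(a), every state $\tau$ on the path satisfies $w(\lambda)\le K(1-B)^{d-1}\opi(\tau)$.

The state at a given step determines $\lambda$, and each adjacent pair of levels is swapped at most twice. By Cauchy--Schwarz, the contribution of $(i,j)$ is at most $4dK(1-B)^{d-1}\sum_{i<\ell\le j}\cS_\ell(F)$. Given $\ell$ and $d$, at most $d$ pairs have $i<\ell\le j$. Since $\sum_{d\ge1}d^2(1-B)^{d-1}\le2K^3$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:bisect}
For positive integers $N\le N'\le2N$,
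\begin{equation}\label{eq:rec}
\cD_{N'}\le\Big(1+\frac{9K}{2N-N'+1}\Big)\cD_N .
\end{equation}
Consequently $\cD_{24n}\le K^{O(1)}\nu^\nu\Psi\,\cD_1$.
\end{lemma}
\begin{proof}
Let $(i,j)$ be a link of $\eta$, and let $h$ be an obstacle between $i$ and $j$. Let $\eta^h$ be $\eta$ with level $h$ relabelled as marked, so that $(i,h)$ and $(h,j)$ are links of $\eta^h$. Write $(y,z,x)=(\lambda_i,\lambda_h,\lambda_j)$, and carry out the swap $(i,j)$ as $(i,h),(h,j),(i,h)$:
\[
(y,z,x)\to(z,y,x)\to(z,x,y)\to(x,z,y).
\]
Omit the factors at all other levels, which are the same in every weight below. Then
\[
\mu^{ij}(\lambda,\eta)=\rho_j(y)o_h(z)\rho_j(x)\le K\rho_j(y)\rho_h(z)\rho_j(x).
\]
The three steps appear in $\cD(\eta^h;i,h)$, $\cD(\eta^h;h,j)$ and $\cD(\eta^h;i,h)$ with respective weights
\[
\rho_h(y)\rho_h(z)\rho_j(x),\qquad\rho_i(z)\rho_j(y)\rho_j(x),\qquad\rho_h(z)\rho_h(x)\rho_j(y).
\]
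By \eqref{eq:rho}, each is at least $\rho_j(y)\rho_h(z)\rho_j(x)$. Cauchy--Schwarz and summation over $\lambda$ give
\begin{equation}\label{eq:three}
\cD(\eta;i,j)\le3K\big(2\cD(\eta^h;i,h)+\cD(\eta^h;h,j)\big).
\end{equation}

Suppose the link has size $t$ with $N\le t<N'$. If $h$ is its $b$th obstacle and $t-N<b\le N$, then both new links have size less than $N$. There are $2N-t\ge2N-N'+1$ such choices of $h$. Average \eqref{eq:three} over them, and sum over all $\eta$ and all such links. The triple $(\eta^h,i,h)$ determines $(\eta,i,j,h)$: the level $j$ is the next mark above $h$, and $\eta$ is recovered by making $h$ an obstacle. Likewise $(\eta^h,h,j)$ determines $(\eta,i,j,h)$. So each term of $\cD_N$ occurs at most once in each of the two roles, and $\cD_{N'}-\cD_N\le9K\cD_N/(2N-N'+1)$. This is \eqref{eq:rec}.

Now let $a=\lceil\log(48n)\rceil$, $N_0=1$ and $N_{t+1}=\lceil(2-1/a)N_t\rceil$. For $t\le a$ we have $N_t\ge2^t(1-\frac1{2a})^t\ge2^{t-1}$, so $N_a\ge24n$. For $t<a$ we have $2N_t-N_{t+1}+1\ge N_t/a$ and $2^t<48n\le96K$. The factor in \eqref{eq:rec} at step $t$ is therefore at most $1+18Ka2^{-t}\le114Ka2^{-t}$. Since $\nu+1\le a\le\nu+7\le5\nu$,
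\[
\cD_{24n}\le(114Ka)^a\,2^{-a(a-1)/2}\,\cD_1\le(570K\nu)^{\nu+7}2^{-\nu^2/2}\,\cD_1\le K^{O(1)}\nu^\nu\Psi\,\cD_1.\qedhere
\]
\end{proof}

Next we use links to carry a new sample from level $0$ to an arbitrary level.

\begin{lemma}\label{lem:path}
$\Var_{\opi}(F)\le128K^2L\,\big(\cV(F)+L\cD_1+16K\cD_{24n}\big)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:constrained} with $\omega_j=(\lambda_j,\eta_j)$ and the event $G$ of Lemma~\ref{lem:split}. It gives $\Var_{\opi}(F)\le8\sum_je_j$, and $e_0=\cV(F)$. For $j\ge1$, the bound $p_j\le K\rho_j$ gives
\begin{equation}\label{eq:ej}
e_j\le\frac{K^2}2\sum_\eta\sum_{\lambda,y}\mu(\lambda,\eta)\rho_j(y)\big(F(\lambda_{[j,y]})-F(\lambda)\big)^2 .
\end{equation}
Here $\eta$ ranges over labellings in which $0$ and $j$ are marked and which agree below level $j$ with a labelling in $G$.

Fix such an $\eta$. Let $0=i_0<\dots<i_d=j$ be its marks up to level $j$, and put $x_b=\lambda_{i_b}$. All the links $\gamma_b=(i_{b-1},i_b)$ have size less than $24n$, and at most $16K$ of them have positive size. Go from $\lambda$ to $\lambda_{[j,y]}$ as follows.
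\begin{enumerate}
\item Replace $x_0$ by $y$ at level $0$.
\item Swap along $\gamma_1,\dots,\gamma_d$. The levels $i_0,\dots,i_d$ now hold $x_1,\dots,x_d,y$.
\item Swap along $\gamma_{d-1},\dots,\gamma_1$. These levels now hold $x_d,x_1,\dots,x_{d-1},y$.
\item Replace $x_d$ by $x_0$ at level $0$.
\end{enumerate}
We sum the squared increment of $F$ at each step against the weight $\mu(\lambda,\eta)\rho_j(y)$. Since $\rho_j\le\min\{p_0,p_j\}$, steps 1 and 4 each contribute at most $2\cV(F)$ in total over all $\eta$.

Consider one swap along $\gamma_b$, made from a state $\tau$. For fixed $\eta$, the state $\tau$ does not depend on $x_0$, and it determines $y,\lambda_1,\dots,\lambda_L$. After summing out $x_0$, the weight is $\rho_j(y)\prod_{c=1}^d\rho_{i_c}(x_c)$ times the factors at the untouched levels. Call $i_c$ the index of $x_c$, and $j$ the index of $y$. In $\tau$, each of these samples is at a marked level no higher than its index, and the two being swapped have index at least $i_b$. By \eqref{eq:rho}, the weight is at most $\mu^{i_{b-1}i_b}(\tau,\eta)$. So this swap contributes at most $\cD(\eta;i_{b-1},i_b)$.

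Split the path into four groups: step 1, step 4, the at most $2L$ swaps along links of size zero, and the at most $32K$ other swaps. Each link is used at most twice. Applying Cauchy--Schwarz between and within the groups in \eqref{eq:ej},
\[
e_j\le\frac{K^2}2\cdot4\,\big(4\cV(F)+2L\cdot2\cD_1+32K\cdot2\cD_{24n}\big)=8K^2\big(\cV(F)+L\cD_1+16K\cD_{24n}\big).
\]
Summing over the $L+1\le2L$ values of $j$ finishes the proof.
\end{proof}

It remains to return to the full state space. The decomposition theorem used in \cite{WSH,LS} would cost a further factor of $L$, so we argue directly.

\begin{lemma}\label{lem:transfer}
Let $f\in L_2(\pi_{pt})$ and $F(\lambda)=\EE[f\mid\lambda]$. Then each of
\[
\EE\,\Var(f\mid\lambda),\qquad g_0\cV(F),\qquad\phi^2\cS(F)
\]
is at most $O(L/g)\,\cE_{P_{pt}}(f)$.
\end{lemma}
\begin{proof}
By \eqref{eq:forms} and Lemma~\ref{lem:QTQ}, it suffices to bound each quantity by $O(1/g)\big(\sum_i\cT_i(f)+\sum_\ell\cQ_\ell(f)\big)$. Let $v_i$ be the expected conditional variance of $f$ given $\lambda_i$ and $(\theta_j)_{j\ne i}$. The definition of $g$ gives $v_i\le\cT_i(f)/g$. The coordinates of $\theta$ are independent given $\lambda$, so $\EE\,\Var(f\mid\lambda)\le\sum_iv_i$ by Efron--Stein.

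For the second quantity, fix $\lambda_1,\dots,\lambda_L$. Let $u(x)=\EE[f\mid\theta_0=x,\lambda_1,\dots,\lambda_L]$, and let $\bar u(x)=F(k,\lambda_1,\dots,\lambda_L)$ for $x\in A_k$. Then
\[
g_0\Var_{\pi_0}(\bar u)\le\cE_{T_0}(\bar u)\le2\cE_{T_0}(u)+4\|u-\bar u\|_{\pi_0}^2\le\frac6g\,\cE_{T_0}(u).
\]
Averaging over $\lambda_1,\dots,\lambda_L$ and using Jensen's inequality gives $g_0\cV(F)\le6\cT_0(f)/g$.

For the third, fix $\ell$ and the modes at all levels other than $\ell-1,\ell$. Let $u(x,y)$ be the conditional mean of $f$ given these modes and $(\theta_{\ell-1},\theta_\ell)=(x,y)$, and let $\bar u(x,y)$ be the corresponding value of $F$. Put $\kappa(x,y)=\min\{\pi_{\ell-1}(x)\pi_\ell(y),\pi_{\ell-1}(y)\pi_\ell(x)\}$. Since $\kappa$ is symmetric,
\[
\iint\kappa\,\big(\bar u(x,y)-\bar u(y,x)\big)^2\le3\iint\kappa\,\big(u(x,y)-u(y,x)\big)^2+6\iint\pi_{\ell-1}(x)\pi_\ell(y)\,(u-\bar u)^2 .
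\]
Also $\kappa(x,y)\ge\min\{\pi_{\ell-1},\pi_\ell\}(x)\cdot\min\{\pi_{\ell-1},\pi_\ell\}(y)$, so $\kappa$ has mass at least $\phi^2p_{\ell-1}(k)p_\ell(k')$ on $A_k\times A_{k'}$. Now average over the fixed modes. The left side becomes at least $\phi^2\cS_\ell(F)$. By Jensen's inequality, and Efron--Stein on each $A_k\times A_{k'}$, the right side becomes at most $3\cQ_\ell(f)+6(v_{\ell-1}+v_\ell)$. Summing over $\ell$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $F=\EE[f\mid\lambda]$. Lemmas~\ref{lem:base}, \ref{lem:bisect} and~\ref{lem:path} give
\[
\Var_{\opi}(F)\le K^{O(1)}L\,\Big(\cV(F)+(L+\nu^\nu\Psi)\,\cS(F)\Big).
\]
Since $\Var_{\pi_{pt}}(f)=\EE\,\Var(f\mid\lambda)+\Var_{\opi}(F)$, Lemma~\ref{lem:transfer} yields \eqref{eq:main}. For \eqref{eq:simple}, note that $\nu^\nu\Psi=(\nu2^{-\nu/2})^\nu K^\nu=O(K^\nu)$ and $\nu\le\log\min\{m,L,\sqrt K\}+2$.
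\end{proof}

\section{Upper Bound on the Spectral Gap}
We now show that Theorem~\ref{main} is nearly tight for all values of the parameters.

\begin{theorem}\label{upper}
Let $m\ge2$, $L\ge1$ and $0<B\le\frac12$, and define $\nu,\Psi$ by \eqref{eq:params}. There exist a density $\pi$ on an interval, a partition into at most $m$ modes, and kernels $T_i$ reversible for $\pi_i\propto\pi^{(i+1)/(L+1)}$, such that
\begin{equation}\label{eq:class}
B_*\ge B,\qquad\phi\ge B/28,\qquad\Gap(\overline T_0)\ge\tfrac12,\qquad\min_{i,k}\Gap(T_i|_{A_k})\ge\tfrac12,
\end{equation}
and
\[
\frac1{\Gap(P_{pt})}\ge B^{O(\log\nu)}L^2(L+\Psi).
\]
\end{theorem}

Since $\nu^\nu=n^{\log\nu}\le B^{-2\log\nu}$, the two theorems show that the largest relaxation time under \eqref{eq:class} is
\[
B^{\pm O(\log\nu)}L^2(L+\Psi).
\]
In particular, consider the least $C(m,B)$ such that this relaxation time is at most $C(m,B)L^3$ for every $L$. Use Theorem~\ref{main} for all $L$, and Theorem~\ref{upper} with $L=\lceil\min\{m,B^{-1/2}\}\rceil$. For $m\ge4$ and $B\le1/16$ we get
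\[
C(m,B)=\begin{cases}(B\sqrt m)^{-\log m}\,B^{\pm O(\log\log m)}&\text{if }m\le B^{-1/2},\\[2pt]
B^{-\frac38\log(1/B)\,\pm\,O(\log\log(1/B))}&\text{if }m\ge B^{-1/2}.\end{cases}
\]

Here is the idea of the example. As in \cite{LS}, each of the first $\Theta(n)$ levels has its own dominant mode. We make a mode's weight decay geometrically above its own level. After coarse-graining, misplaced samples then follow the rule of the East model, so about $\nu$ of them must be arranged in one of about $2^{\nu^2/2}$ patterns before anything can cross the ladder. The difficulty is that level $0$ supplies samples from all modes, so a level holds a misplaced sample with probability about $nB$, not $B$. We recover the factor $B$ by showing that some pattern must occur while the modes missing from its levels are all still present elsewhere on the ladder.

We need the combinatorics of the East model. An \emph{East move} on a finite set of positive integers adds or removes an element $z$, and is allowed if $z=1$ or $z-1$ is in the set. Let $\mathcal R_d$ be the family of sets reachable from $\emptyset$ through sets of size at most $d$, and let $\cH_d=\{S\in\mathcal R_d:|S|=d\}$. The next lemma is a weak form of results of Chung, Diaconis and Graham \cite{CDG}. We include a proof for completeness.

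\begin{lemma}\label{lem:east}
Every $S\in\mathcal R_d$ is contained in $[2^d-1]$, and $|\cH_d|\le d!\,2^{d(d-1)/2}$.
\end{lemma}
\begin{proof}
Both statements follow from this claim: every $S\in\mathcal R_d$ can be listed as $z_1,\dots,z_k$ so that each $z_t$ exceeds some element of $\{0,z_1,\dots,z_{t-1}\}$ by an amount in $[2^{d-t}]$. We use induction on $d$ and then on $k=|S|$, the case $k=0$ being trivial.

Moves are reversible, so there is a path from $S$ to $\emptyset$ through sets of size at most $d$. Let $z$ be the first element of $S$ that it removes, and let $z'$ be the largest element of $S\cup\{0\}$ below $z$. Until that removal, the moves strictly between $z'$ and $z$ form a translated East path from $\emptyset$ with at most $d-k$ elements. This path reaches $z-1$ unless $z-1=z'$. By induction on $d$, $z-z'\le2^{d-k}$. Making only these moves, removing $z$, and undoing them shows that $S\setminus\{z\}\in\mathcal R_d$. List that set by induction on $k$, and put $z_k=z$.
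\end{proof}

The next lemma reduces the construction to choosing mode weights. It uses the piecewise constant densities with quadratic exponents from \cite{LS}, adjusted to give the prescribed weights exactly.

\begin{lemma}\label{lem:realize}
Let $p_0,\dots,p_L$ be positive probability vectors on a finite set with $p_i\le2Kp_j$ whenever $|i-j|=1$. There is an instance on an interval with $\pi_i\propto\pi^{(i+1)/(L+1)}$ and $\pi_i(A_k)=p_i(k)$ that satisfies the last three conditions of \eqref{eq:class}, and in which every nonconstant function $F$ of $\lambda$ gives
\begin{equation}\label{eq:test}
\Gap(P_{pt})\le\frac{\cS(F)+\cV(F)}{L\,\Var_{\opi}(F)} .
\end{equation}
\end{lemma}
\begin{proof}
Let $\Gamma=14K$ and fix $k$. The matrix with entries $\Gamma^{-(j-i)^2}p_j(k)/p_i(k)$, for $0\le i,j\le L$, has unit diagonal. Its off-diagonal row sums are at most $2\sum_{t\ge1}7^{-t}=\frac13$. By the Neumann series there are $a_j(k)\in[\frac12,\frac32]$ with
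\begin{equation}\label{eq:solve}
\sum_{j=0}^La_j(k)p_j(k)\Gamma^{-(j-i)^2}=p_i(k)\qquad(0\le i\le L).
\end{equation}
Lay intervals $A_{kj}$ of lengths $a_j(k)p_j(k)\Gamma^{-j^2-2j}$ end to end. Put $A_k=\bigcup_jA_{kj}$, and let $\pi\propto\Gamma^{2j(L+1)}$ on $A_{kj}$. Then $\pi_i(A_{kj})$ is proportional to $a_j(k)p_j(k)\Gamma^{-(j-i)^2}$. By \eqref{eq:solve} the constant of proportionality is $1$, and $\pi_i(A_k)=p_i(k)$. For $|i-j|=1$ we have $\int_{A_{ki}}\min\{\pi_i,\pi_j\}=a_i(k)p_i(k)/\Gamma$, so $\phi\ge1/(2\Gamma)=B/28$.

For $i\ge1$, let $T_i$ draw from $\pi_i$ conditioned on the current mode. Let $T_0$ do the same with probability $\frac12$, and otherwise draw from $\pi_0$. The two gaps in \eqref{eq:class} are then at least $\frac12$. For $f(\theta)=F(\lambda)$ we have $\cQ_\ell(f)\le\cS_\ell(F)$, $\cT_0(f)=\cV(F)/2$, and $\cT_i(f)=0$ for $i\ge1$. Now \eqref{eq:test} follows from \eqref{eq:forms} and Lemma~\ref{lem:QTQ}.
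\end{proof}

\paragraph{Construction.}
Assume for now that $\nu$ exceeds a sufficiently large absolute constant. Then $n=\min\{m,L,\sqrt K\}$. Put
\[
q=\lfloor n/4\rfloor-2,\qquad r=\lceil\nu^2\rceil,\qquad d=\big\lfloor\log\big(q/(4r^4)\big)\big\rfloor,
\]
so that $1\le d\le\nu$ and $d=\nu-O(\log\nu)$. The modes are $0,\dots,q-1$, together with two modes $+$ and $-$. The \emph{type} of a mode $k\in\{0,\dots,q-1\}$ is $k$, and both $+$ and $-$ have type $q$. The \emph{cost} of type $k$ at level $i$ is
\[
h_i(k)=\begin{cases}1&\text{if }i<k,\\ i-k&\text{if }i\ge k\text{ and }k<q,\\0&\text{if }i\ge k=q.\end{cases}
\]
At level $i$, give each mode of type $k$ the probability $(2B)^{h_i(k)}/Z_i$, where $Z_i$ normalizes. Let $H(\lambda)$ be the total cost of $\lambda$. A level of positive cost is a \emph{defect}.

\begin{lemma}\label{lem:weights}
These weights satisfy the hypothesis of Lemma~\ref{lem:realize}, and $B_*\ge B$. Moreover, $\opi(H=0)\ge\frac34$ and $\opi(H\ge r)\le eB^\nu$.
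\end{lemma}
\begin{proof}
Put $\varepsilon=2B$, and note that $(q+1)\varepsilon\le\frac18$. For $i<q$, $Z_i=\sum_{t=0}^i\varepsilon^t+(q+1-i)\varepsilon$ is nonincreasing and lies in $[1,\frac98]$. For $i\ge q$, $Z_i=2+\sum_{k<q}\varepsilon^{i-k}$ is decreasing and lies in $[2,\frac94]$. Costs at adjacent levels differ by at most $1$, so adjacent weights have ratio at most $3/\varepsilon\le2K$. For each $k$, the sequence $h_i(k)$ decreases at most once. Hence $1/B_*\le\varepsilon^{-1}(9/8)^2\le K$.

Level $i$ holds type $k$ with probability at most $(4B)^{h_i(k)}$. For $0\le x\le\frac12$,
\[
\sum_{i,k:\;h_i(k)>0}x^{h_i(k)}\le(q+1)(q+2)x\le n^2x/16 .
\]
Taking $x=4B$ gives $\opi(H>0)\le n^2B/4\le\frac14$. Taking $x=4Bz$ with $z=4/(n^2B)$ gives $\EE z^H\le e$ by independence, so $\opi(H\ge r)\le ez^{-r}$. Since $\log K\ge2\nu$, we have $\nu\log z=\nu(\log K-2\nu+2)\ge\log K$. Thus $z^r\ge K^\nu$.
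\end{proof}

\paragraph{Vacancies and blocks.}
A \emph{move} is an adjacent swap or a change of the mode at level $0$. A level $j<q$ is \emph{vacant} if no level $i\ge j-r$ holds type $j$. Every vacant level is a defect. Put $W=2r^2$ and $D=r2^d$. For $0\le b\le rD$, \emph{block} $b$ consists of the levels $bW,\dots,(b+1)W-1$, and its \emph{center} is $c_b=bW+r^2$. All blocks lie below level $q$, because $(rD+1)W\le4r^42^d\le q$. A block is \emph{active} if it contains a vacant level.

\begin{lemma}\label{lem:blocks}
Among states with $H<r$, the following hold.
\begin{enumerate}
\item[(a)] If $c_b$ holds a type $k\ge c_b+r$, then block $b$ is active.
\item[(b)] A move changes the status of at most one block $b\ge1$. If it does, block $b-1$ is active both before and after the move.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:chain}
\text{if level $i$ holds a type $k\ge i+r$, then some level $j$ with $i-r^2<j<i+r$ is vacant.}
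\end{equation}
Put $i_0=k$ and $i_1=i$. As long as $i_s$ is not vacant, choose a level $i_{s+1}\ge i_s-r$ holding type $i_s$. We check by induction that $i_0,\dots,i_s$ are distinct and that $i_1,\dots,i_s<i+r\le q$. Given this for $s$, the levels $i_1,\dots,i_{s+1}$ hold the distinct types $i_0,\dots,i_s$, and so are distinct. Therefore
\[
i_{s+1}-i=\sum_{t=1}^s(i_{t+1}-i_t)\le\sum_{t=1}^sh_{i_{t+1}}(i_t)\le H<r .
\]
In particular $i_{s+1}\ne i_0$, which completes the induction. The levels $i_1,\dots,i_s$ are all defects, so $s<r$. The sequence thus stops at a vacant level $i_s\ge i-(s-1)r>i-r^2$. This proves \eqref{eq:chain}, and (a) is the case $i=c_b$.

For (b), the status of a level $j>r$ can be changed only by the swap $(j-r-1,j-r)$, and this swap changes the status of no other level. Suppose that it changes the status of the block $b\ge1$ containing $j$. In one of the two states, level $j-r$ holds type $j$. By \eqref{eq:chain}, some $j'$ with $j-W<j'<j$ is vacant in that state, and hence in both. Block $b$ is inactive in one of the states, so $j'$ lies in block $b-1$.
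\end{proof}

\paragraph{The bottleneck.}
Let $\cB$ be the set of states $\lambda$ that satisfy at least one of the following conditions.
\begin{enumerate}
\item[(i)] $H(\lambda)\ge r$.
\item[(ii)] For some $b_0\ge0$ and $S\in\cH_d$, each block $b_0+s$ with $s\in S$ contains a vacant level $j$ such that type $j$ occurs somewhere in $\lambda$.
\end{enumerate}
Membership in $\cB$ depends only on types. We show that $\cB$ has small probability, and then that it separates the two ends of the ladder.

\begin{lemma}\label{lem:small}
$\opi(\cB)\le K^{O(\log\nu)}/\Psi$.
\end{lemma}
\begin{proof}
Condition (i) has probability at most $eB^\nu\le e/\Psi$. For (ii), there are at most $q|\cH_d|W^d$ choices of the vacant levels $j_1,\dots,j_d$. Fix them, and consider states with $H<r$.

Each $j_t$ is a defect, and so is any level holding type $j_t$. There are fewer than $r$ defects, all below level $q+r\le2q$. Suppose there are $d+s$ of them. Their positions can be chosen in at most $(2q)^s$ ways. We can choose a defect holding each of the types $j_1,\dots,j_d$ in at most $r^d$ ways, and the types of the other defects in at most $(q+1)^s$ ways. These choices determine the type at every level, and each outcome has probability at most $(4B)^{d+s}$. Since $8q(q+1)B\le n^2B/2\le\frac12$, the sum over $s$ is at most $2(4rB)^d$. By Lemma~\ref{lem:east},
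\[
\opi(\cB\cap\{H<r\})\le2q\,d!\,2^{d^2/2}(8r^3B)^d\le\nu^{O(\nu)}\,2^{\nu^2/2}B^{\nu-O(\log\nu)} .
\]
Finally, $\nu^{O(\nu)}\le K^{O(\log\nu)}$.
\end{proof}

\begin{lemma}\label{lem:sweep}
On any finite path of moves that avoids $\cB$, one of the blocks $1,\dots,rD$ is never active.
\end{lemma}
\begin{proof}
We prove the following for $s=0,\dots,r$: if a path avoids $\cB$ and each of the blocks $1,\dots,sD$ is active at some time, then at some time at least $s$ of them are active together. The case $s=r$ proves the lemma, since a state outside $\cB$ has fewer than $r$ active blocks. The case $s=0$ is trivial, so let $s\ge1$.

Divide the blocks $(s-1)D+1,\dots,sD$ into $r$ groups of $2^d$ consecutive blocks. Some group has no active block in the initial state. By Lemma~\ref{lem:blocks}(b), its set of active blocks evolves by East moves, and it eventually includes the last block of the group. By Lemma~\ref{lem:east} its size must reach $d$. At the first time $t_1$ when this happens, it is a translate of a member of $\cH_d$. Condition (ii) fails at time $t_1$, so the group contains a vacant level $j$ such that type $j$ occurs nowhere.

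The level $j$ was not vacant initially. Let $t_0\le t_1$ be the last time at which it became vacant, so that it is vacant throughout $[t_0,t_1]$. At time $t_0$ a sample of type $j$ is at level $j-r-1$. This sample has disappeared by time $t_1$, which can happen only at level $0$. During $[t_0,t_1]$ it therefore visits every level from $j-r-1$ down to $0$. These include all centers $c_b$ with $b\le(s-1)D$, because $j\ge(s-1)DW+2r^2$. By Lemma~\ref{lem:blocks}(a), each of the blocks $1,\dots,(s-1)D$ is active at some time in $[t_0,t_1]$. By induction, $s-1$ of them are active together at some time in $[t_0,t_1]$. The block containing $j$ is also active then.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
First take two modes $\pm1$ with $p_i=(\frac12,\frac12)$ for all $i$, so that $B_*=1$. The function $F(\lambda)=\sum_ii\lambda_i$ has $\cV(F)=0$, $\cS(F)=2L$ and variance at least $L^3/3$. Lemma~\ref{lem:realize} gives an instance with relaxation time at least $L^3/6$. If $\nu$ is bounded by an absolute constant, then $\Psi\le K^{O(1)}$ and we are done. Otherwise it suffices to show that the weights of Lemma~\ref{lem:weights} give relaxation time at least $B^{O(\log\nu)}L^2\Psi$, since we may then take the slower of the two instances.

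Let $\sigma_i$ be $1$ if $\lambda_i=+$, $-1$ if $\lambda_i=-$, and $0$ otherwise. Divide the complement of $\cB$ into connected components under moves. One path can visit all states of a component $\mathcal C$. By Lemma~\ref{lem:sweep}, some block $b=b(\mathcal C)$ is therefore inactive throughout $\mathcal C$. Since $c_b+r\le q$, Lemma~\ref{lem:blocks}(a) shows that $\sigma_{c_b}=0$ throughout $\mathcal C$. Define
\[
F(\lambda)=\sum_{i>c_{b(\mathcal C)}}\sigma_i\quad\text{for }\lambda\in\mathcal C,\qquad\qquad F(\lambda)=\sum_{i\ge q}\sigma_i\quad\text{for }\lambda\in\cB .
\]

A move inside $\mathcal C$ could change $F$ only by swapping levels $c_b$ and $c_b+1$. But $\sigma_{c_b}=0$ both before and after the move, so $F$ does not change. Hence every move that changes $F$ has an endpoint in $\cB$. Since $F$ is always within $q$ of $\sum_{i\ge q}\sigma_i$, a move changes it by at most $2q+2$. It follows that $\cV(F)$ and each $\cS_\ell(F)$ are $O(q^2\opi(\cB))$.

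We claim that $\cS_\ell(F)=0$ for $\ell>q+r$. If both endpoints of the swap $(\ell-1,\ell)$ lie in $\cB$, it preserves $\sum_{i\ge q}\sigma_i$. If one endpoint lies outside $\cB$, then $H<r$ forces both swapped samples to have type $q$. The other endpoint then lies outside $\cB$ too, in the same component. This proves the claim, and so $\cS(F)+\cV(F)=O(n^3\opi(\cB))$.

Conditioned on $H=0$, the function $F$ is a sum of $L-q+1\ge3L/4$ independent uniform signs. By Lemma~\ref{lem:weights}, $\Var_{\opi}(F)\ge L/2$. Now \eqref{eq:test} and Lemma~\ref{lem:small} give
\[
\Gap(P_{pt})\le\frac{O(n^3\,\opi(\cB))}{L^2}\le\frac{K^{O(\log\nu)}}{L^2\Psi}.\qedhere
\]
\end{proof}

\section{Conclusion and Future Directions}
Up to a factor $B^{\pm O(\log\log n)}$, the worst-case relaxation time of parallel tempering is the sum of a diffusive term $L^3$ and a bottleneck term $L^2(B\sqrt n)^{-\log n}$, where $n$ is essentially $\min\{m,L,B^{-1/2}\}$. Several questions remain. The exponents of $B$ in our two bounds differ by $O(\log\log n)$, and we do not know whether the optimal exponent for fixed $m$ is $\log m+O(1)$ from below as well as from above. We have not determined the exact power of $B$ that multiplies $L^3$ on very long ladders. Our slow examples are also designed for the purpose, and it would be interesting to know whether the same bottleneck arises in a natural model.

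\end{document}
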